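# CONVOLUTIVE SPARSE BOUNDED COMPONENT ANALYSIS: A COUNTEREXAMPLE AND A SHORT PROOF UNDER A WINDOW-LENGTH CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Babatas and Erdogan proposed a volume-ratio objective for separating convolutive mixtures of sparse bounded sources. Their main theorem states that its global maxima are perfect separators whenever the channel is equalizable and the sources are locally dominant. We show that this statement is false: in a two-source example, a separator that leaves the sources mixed scores $9/8$ times as much as the best perfect separator. We give a short proof of the same conclusion under one added assumption, a lower bound on the window length that depends on the source covariance and the channel. For two or more sources and channels whose convolution matrix has full column rank, the constant in this bound is optimal to within a factor of $7$.

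***Index Terms*—** Convolutive Blind Source Separation, Sparse Bounded Component Analysis, Hadamard's Inequality.

## 1. INTRODUCTION

Blind Source Separation (BSS) seeks to recover signals from their mixtures when the mixing system is unknown [1]. A basic question about any BSS criterion is whether its global optima really separate the sources.

Bounded Component Analysis (BCA), introduced by Cruces [2], builds such criteria on boundedness instead of independence. Erdogan [3] gave volume-ratio criteria for instantaneous mixtures, and Inan and Erdogan [4] treated convolutive ones. For instantaneous mixtures of sources in an $\ell_1$-norm ball, Babatas and Erdogan [5] proved perfect separation when the samples include the vertices of the ball. Tatli and Erdogan [6] later weakened this vertex assumption.

The convolutive $\ell_1$ criterion is due to Babatas and Erdogan [7]. Their theorem asserts that, given equalizability and a vertex assumption, all global maxima are perfect separators once the window length $N$ is at least the length $P$ of the overall filter. Their journal article [8] announces perfect separation under suitable conditions. We have seen only its abstract and make no claim about those conditions.

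In this article, we show that **the theorem of [7] is false as stated**, so it has no proof at full strength. The gap is in inequality (21) of [7]. Its right side depends on the separator through an auxiliary matrix, so a separator that attains equality there need not be a maximizer.

We prove the conclusion of that theorem under its hypotheses together with

$$N>(2+\beta)(P-1)\sqrt{\kappa-1}.$$

Here $\kappa$ is at most the condition number of the covariance of the source windows, and $\beta$ is a finite constant determined by the channel and the separator length. Neither independence nor stationarity is assumed. Our examples show that neither $\kappa$ nor $\beta$ can be left out.

The proof uses two standard facts [9]: Cholesky factorization, and Hadamard's inequality, which bounds the absolute determinant of a square matrix by the product of the Euclidean norms of its rows. Combining Hadamard's inequality with a comparison of $\ell_1$ and $\ell_2$ norms is the method of [5, 7]. Completing a rectangular matrix to a square one is also done in [7] and, as we recall, in [4]. What we add is a completion whose extra rows drop out of the bound, and a count of the filter taps that fall outside a suitable window.

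Section 2 fixes the setup. Section 3 states and proves the corrected theorem. Section 4 gives the counterexamples, which do not depend on that proof.

## 2. CONVOLUTIVE SPARSE BCA SETUP

We use the model of [7].

- There are $p$ real sources $\mathbf s(n)\in\mathbb R^p$ and $q\ge p$ mixtures $\mathbf y(n)=\sum_{k=0}^{K-1}\mathbf H(k)\mathbf s(n-k)$, observed for $n=1,\dots,L$.

- A separator of length $M$ produces $\mathbf z(n)=\sum_{k=0}^{M-1}\mathbf W(k)\mathbf y(n-k)\in\mathbb R^p$. With $P=K+M-1$, the overall system is
$$\mathbf z(n)=\sum_{k=0}^{P-1}\mathbf G(k)\mathbf s(n-k).$$
We write $\tilde{\mathbf G}=[\mathbf G(0),\dots,\mathbf G(P-1)]$, and likewise $\tilde{\mathbf H}$ and $\tilde{\mathbf W}$. The entry $G_{ai}(k)$ is a *tap* of source $i$ at *position* $(i,k)$. The *mass* of a collection of entries is the sum of their absolute values.

- Fix $N\ge P$. The window $\tilde{\mathbf z}(n)$ stacks $\mathbf z(n),\dots,\mathbf z(n-N+1)$, and $\tilde{\mathbf s}(n)$ stacks $\mathbf s(n),\dots,\mathbf s(n-N-P+2)$. For $n\in\mathcal T=\{N,\dots,L+M-1\}$,
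$$\tilde{\mathbf z}(n)=\Gamma\,\tilde{\mathbf s}(n).$$
The block Toeplitz matrix $\Gamma=\Gamma_N(\tilde{\mathbf G})$ has rows $(a,j)$ with $0\le j<N$, columns $(i,l)$ with $0\le l<N+P-1$, and entries $G_{ai}(l-j)$. Taps with delay outside $\{0,\dots,P-1\}$ are zero.

- Since $\tilde{\mathbf G}=\tilde{\mathbf W}\Gamma_M(\tilde{\mathbf H})$, the rows of $\tilde{\mathbf G}$ range independently over the row space $\mathcal R$ of the convolution matrix $\Gamma_M(\tilde{\mathbf H})$. A position is *reachable* if its coordinate vector lies in $\mathcal R$. A delay vector $\mathbf d\in\{0,\dots,P-1\}^p$ is reachable if every $(i,d_i)$ is.

- A separator is *perfect* if its outputs are $\alpha_i s_i(n-d_i)$, $i=1,\dots,p$, in some order, with all $\alpha_i\ne0$. If the channel is equalizable by a separator of length $M$, then a perfect separator exists, so some delay vector is reachable.

## 3. THE CORRECTED SEPARATION THEOREM

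The local dominance assumption of [7] is used in the following form.

**Assumption (A1):** The windows $\tilde{\mathbf s}(n)$, $n\in\mathcal T$, lie in the closed unit $\ell_1$-norm ball and include all of its vertices.

In [7] the vertices are required to occur for $N+M-1\le n\le L$. Our theorem does not need this, and our counterexamples satisfy it.

### 3.1. Objective Function

Let $\mathbf R$ be the sample covariance of the windows $\tilde{\mathbf s}(n)$, $n\in\mathcal T$. Under (A1) they lie in no hyperplane, so $\mathbf R$ is positive definite. For $\tilde{\mathbf G}\neq\mathbf 0$, the objective of [7] is

$$J(\tilde{\mathbf G})=\frac{\sqrt{\det(\Gamma\mathbf R\Gamma^T)}}{\nu^{Np}},\qquad \nu=\max_{n\in\mathcal T}\|\tilde{\mathbf z}(n)\|_1. \tag{1}$$

By (A1), $\nu$ is the largest mass of a column of $\Gamma$. Column $(i,l)$ contains each tap of source $i$ at most once, and column $(i,P-1)$ contains them all. Hence

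$$\nu=\max_i\sum_{a,k}|G_{ai}(k)|. \tag{2}$$

The function $J$ is scale invariant and is continuous on the compact set where $\nu=1$. It therefore has a global maximum over the separators.

For a delay vector $\mathbf d$, put

$$S_{\mathbf d}=\{(i,d_i+j):1\le i\le p,\ 0\le j<N\},\qquad V_{\mathbf d}=\sqrt{\det\mathbf R_{S_{\mathbf d}}},$$

where $\mathbf R_S$ denotes a principal submatrix. A perfect separator with delays $\mathbf d$ has

$$J=V_{\mathbf d}\prod_i\left(\frac{|\alpha_i|}{\max_j|\alpha_j|}\right)^N\le V_{\mathbf d}. \tag{3}$$

For every reachable $\mathbf d$, unit gains attain the value $V_{\mathbf d}$.

### 3.2. The Window-Length Condition

The sources enter our condition through

$$\kappa=\frac{\max_c R_{cc}}{\lambda_{\min}(\mathbf R)}\ge1.$$

The channel enters through the set $U$ of unreachable positions. Let $\beta\ge0$ be the least constant such that

$$\sum_{c\in U}|g_c|\le\beta\,(\|\mathbf g\|_1-\|\mathbf g\|_2)\quad\text{for all }\mathbf g\in\mathcal R. \tag{4}$$

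If $\Gamma_M(\tilde{\mathbf H})$ has full column rank, then $U$ is empty and $\beta=0$.

Otherwise $\beta$ is still finite. Let $\eta>0$ be the least $\ell_1$ distance from a coordinate vector $\mathbf e_c$, $c\in U$, to $\mathcal R$. For nonzero $\mathbf g\in\mathcal R$, put $w=\|\mathbf g\|_1-\|\mathbf g\|_\infty$ and let $g_c$ be an entry of largest modulus. If $c\notin U$, the left side of (4) is at most $w$. If $c\in U$, then $w/|g_c|=\|\mathbf g/g_c-\mathbf e_c\|_1\ge\eta$, so the left side is at most $w+w/\eta$. Finally, $\|\mathbf g\|_2\le(\|\mathbf g\|_1+\|\mathbf g\|_\infty)/2$ gives $w\le2(\|\mathbf g\|_1-\|\mathbf g\|_2)$. Thus $\beta\le2+2/\eta$.

**Assumption (A2):** $\gamma:=N-(2+\beta)(P-1)\sqrt{\kappa-1}>0$.

This follows from $N\ge P$ alone if $P=1$, if $\mathbf R$ is a multiple of the identity, or if $\beta=0$ and $\kappa\le5/4$. For a fixed channel and separator length, it holds for all large $N$, provided that $\kappa$ stays bounded as $N$ grows.

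### 3.3. Global Optimality of Perfect Separators

**Theorem:** *In the setup of Section 2, suppose that the channel is equalizable by a separator of length $M$, and that (A1) and (A2) hold. Then every global maximum of (1) is a perfect separator.*

**Proof:** Rescaling $\mathbf R$ multiplies $J$ and all $V_{\mathbf d}$ by the same constant. We may therefore assume $\mathbf R\succeq\mathbf I$ and $R_{cc}\le\kappa$ for all $c$. We also scale $\tilde{\mathbf G}$ so that $\nu=1$. By (2), the taps of each source then have mass at most $1$.

*Step 1: a determinant bound.* We claim that, for every set $S$ of $Np$ columns,

$$J(\tilde{\mathbf G})\le\sqrt{\det\mathbf R_S}\ \prod_{r=1}^{Np}\Big(\|\Gamma_{r,:}\|_2+\sqrt{\kappa-1}\sum_{c\notin S}|\Gamma_{rc}|\Big). \tag{5}$$

List the indices in $S$ first, and write $\mathbf R=\mathbf C\mathbf C^T$ with $\mathbf C$ lower triangular with positive diagonal. Its leading block satisfies $\mathbf C_S\mathbf C_S^T=\mathbf R_S$. Since $\mathbf R\succeq\mathbf I$, both $\mathbf C^{-1}$ and $\mathbf T=\operatorname{diag}(\mathbf C_S^{-1},\mathbf I)$ have operator norm at most $1$. In particular $C_{cc}\ge1$, because $1/C_{cc}$ is an entry of $\mathbf C^{-1}$.

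For $c\in S$, row $c$ of $\mathbf C\mathbf T$ is $\mathbf e_c^T$. For $c\notin S$, that row has squared norm at most $R_{cc}\le\kappa$, and its $c$-th entry is $C_{cc}\ge1$. Its squared distance from $\mathbf e_c^T$ is thus at most $\kappa-2+1=\kappa-1$. By the triangle inequality, the norm of row $r$ of $\Gamma\mathbf C\mathbf T$ is at most the $r$-th factor of the product in (5).

Complete $\Gamma\mathbf C$ to a square matrix $\mathbf Q$ by appending orthonormal rows orthogonal to its own. Then $\mathbf Q\mathbf Q^T=\operatorname{diag}(\Gamma\mathbf R\Gamma^T,\mathbf I)$, so

$$|\det(\mathbf Q\mathbf T)|=J(\tilde{\mathbf G})/\sqrt{\det\mathbf R_S}.$$

The appended rows have norm at most $1$ after multiplication by $\mathbf T$. Hadamard's inequality for $\mathbf Q\mathbf T$ gives (5).

*Step 2: choosing $S$.* Let $\mathbf g_1,\dots,\mathbf g_p$ be the rows of $\tilde{\mathbf G}$. Their total mass is at most $p$, so

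$$\Delta:=p-\sum_a\|\mathbf g_a\|_2\ \ge\ \sum_a\big(\|\mathbf g_a\|_1-\|\mathbf g_a\|_2\big)\ \ge\ 0. \tag{6}$$

For each source $i$, mark one tap of largest modulus, and call that modulus $x_i$. The squares of the taps of source $i$ sum to at most $x_i$. Hence

$$2(p-\Delta)=\sum_a2\|\mathbf g_a\|_2\le\sum_a\big(1+\|\mathbf g_a\|_2^2\big)\le p+\sum_ix_i.$$

So the unmarked taps have mass at most $p-\sum_ix_i\le2\Delta$. By (4) and (6), the taps at unreachable positions have mass at most $\beta\Delta$.

Let $d_i$ be the delay of the marked tap of source $i$ if its position is reachable, and any reachable delay of that source otherwise. A tap $G_{ai}(k)$ with $k\ne d_i$ is unmarked or lies at an unreachable position. Every tap occurs $N$ times in $\Gamma$, and exactly $|k-d_i|\le P-1$ of these occurrences lie in columns outside $S_{\mathbf d}$. Therefore

$$\sum_r\sum_{c\notin S_{\mathbf d}}|\Gamma_{rc}|\le(2+\beta)(P-1)\Delta. \tag{7}$$

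*Step 3: conclusion.* We have $\sum_r\|\Gamma_{r,:}\|_2=N(p-\Delta)$. By (7), the $Np$ factors of the product in (5), taken with $S=S_{\mathbf d}$, sum to at most $Np-\gamma\Delta$. Applying $x\le e^{x-1}$ to each gives

$$J(\tilde{\mathbf G})\le V_{\mathbf d}\,e^{-\gamma\Delta}.$$

Since $\mathbf d$ is reachable, some separator attains $V_{\mathbf d}$. Since $\gamma>0$, a global maximum must have $\Delta=0$. Equality throughout (6) then shows that each of the $p$ rows has at most one nonzero tap, and that each of the $p$ sources has mass $1$. There is thus exactly one nonzero tap per row and per source, so the separator is perfect. ∎

Under the same assumptions, (3) identifies the maxima exactly. They are the perfect separators whose gains have equal modulus and whose delays maximize $V_{\mathbf d}$ over the reachable $\mathbf d$.

## 4. COUNTEREXAMPLES

Both examples use *isolated pulses*. This means that $\mathbf s(n)$ vanishes except at times in $[N+M-1,\ L-N-P+2]$ that are at least $N+P-1$ apart, with $L$ as large as needed. Each window then contains at most one pulse, and each pulse appears exactly once at each lag.

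Suppose that the pulse values $\mathbf v$ come in opposite pairs, lie in the unit $\ell_1$-norm ball, and include all $\pm\mathbf e_i$. Then (A1) holds, the sample mean is zero, and

$$\mathbf R=\frac1{|\mathcal T|}\,\mathbf I_{N+P-1}\otimes\sum_{\text{pulses}}\mathbf v\mathbf v^T. \tag{8}$$

### 4.1. Failure of the Original Statement

**Proposition:** *Let $p\ge2$ and $N\ge P\ge2$, and let $\Gamma_M(\tilde{\mathbf H})$ have full column rank. For every integer $\rho\ge12N^2/(P-1)^2$, there are sources satisfying (A1), with $\kappa=\rho$, for which no global maximum of (1) is a perfect separator.*

Such channels are equalizable, and they exist for all $K$ and $M$. One example is $\tilde{\mathbf H}=\mathbf I_{Kp}$.

**Proof:** Take $\rho$ pairs of pulses $\pm\mathbf e_1$, and one pair $\pm\mathbf e_i$ for each $i\ge2$. By (8), $\mathbf R$ is a multiple of $\mathbf I\otimes\operatorname{diag}(\rho,1,\dots,1)$. So $\kappa=\rho$, and all $V_{\mathbf d}$ have a common value $V$. By (3), every perfect separator has $J\le V$.

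Every $\tilde{\mathbf G}$ is realized by some separator. Put $\varepsilon=(P-1)/(2N)$ and choose

$$z_1(n)=(1-\varepsilon)s_1(n),\qquad z_2(n)=s_2(n)+\varepsilon s_1(n-P+1),$$

with $z_a(n)=s_a(n)$ for $a>2$. By (2), $\nu=1$.

For $0\le j\le N-P$, subtract a multiple of row $(1,j+P-1)$ of $\Gamma$ from row $(2,j)$ to remove the entry $\varepsilon$. This preserves $\det(\Gamma\mathbf R\Gamma^T)$. The resulting rows have disjoint supports, and $P-1$ of the rows $(2,j)$ still contain $\varepsilon$. Since $\mathbf R$ is diagonal,

$$(J/V)^2=(1-\varepsilon)^{2N}(1+\rho\varepsilon^2)^{P-1}.$$

Bernoulli's inequality gives $(1-\varepsilon)^{N/(P-1)}>1/2$, and the choice of $\rho$ gives $1+\rho\varepsilon^2\ge4$. Hence $J>V$. ∎

For a numerical instance, take $p=q=2$, $K=1$, $\mathbf H(0)=\mathbf I$, $M=P=N=2$ and $\rho=48$. The outputs above are $z_1(n)=\frac34s_1(n)$ and $z_2(n)=s_2(n)+\frac14s_1(n-1)$. Up to the factor $2/|\mathcal T|$, the covariances of $\tilde{\mathbf z}(n)$ for the identity separator and for this one are

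$$\begin{bmatrix}48&0&0&0\\0&1&0&0\\0&0&48&0\\0&0&0&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}27&0&0&0\\0&4&9&0\\0&9&27&0\\0&0&0&4\end{bmatrix}.$$

Their determinants are $48^2$ and $54^2$, and both separators have $\nu=1$. Thus $J=\frac98V$, although every hypothesis of the theorem in [7] holds.

The proposition also shows how far (A2) could be improved. For these channels, (A2) reads $N>2(P-1)\sqrt{\kappa-1}$. The counterexample with $\rho=\lceil12N^2/(P-1)^2\rceil$ satisfies $N>(P-1)\sqrt{(\kappa-1)/12}$. So the constant $2$ cannot be lowered to $1/\sqrt{12}$, and it is optimal to within a factor $2\sqrt{12}<7$.

### 4.2. Dependence on the Channel

Let $p=2$, $q=3$, $K=P=2$, $M=1$, and fix any $N\ge2$. For $t\ne0$, consider the equalizable channel

$$\mathbf y(n)=\big[\,s_1(n),\ \ s_2(n),\ \ s_1(n-1)+t\,s_2(n-1)\,\big]^T.$$

Its only reachable delay vector is $(0,0)$.

For an integer $\rho\ge1$, take $\rho$ pairs of pulses $\pm\mathbf e_1$, $\rho$ pairs $\pm\mathbf e_2$, and one pair $\pm(\mathbf e_1+\mathbf e_2)/2$. By (8),

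$$\mathbf R=\mathbf I\otimes\begin{bmatrix}u&v\\v&u\end{bmatrix},\qquad v=\frac1{2|\mathcal T|},\quad u=(4\rho+1)v.$$

Thus $\kappa=1+1/(4\rho)$, and

$$V_{(1,0)}^2=u^2(u^2-v^2)^{N-1}>(u^2-v^2)^N=V_{(0,0)}^2.$$

As $t\to0$, the objective value of the separator $\mathbf z=[y_3,y_2]^T$ tends to $V_{(1,0)}$. For small $t\ne0$, it therefore exceeds that of every perfect separator.

This happens for every $N\ge2$, with $\kappa$ arbitrarily close to $1$. Hence the factor $2+\beta$ in (A2) cannot be replaced by a constant valid for all equalizable channels.
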